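# A sharp tail dichotomy for hazard rate comparisons of the second-order statistics from location-scale samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $n\ge3$ independent lifetimes from an exponentiated location-scale family with a common shape parameter, whose baseline has a smooth positive density on a half-line. Das and Kayal gave conditions under which majorization of the locations, or of the reciprocal scales, orders the hazard rates of the second-order statistics. We study which tails allow such results. For locations (with a common scale, at times when all components are at risk), the ordering forces the survival function either to be asymptotic to $Ce^{-\rho x}$ or to be eventually at least $cx^{-a_*}$. Here $a_*\approx59.2$ is an explicit constant. It is best possible: a Pareto distribution of index $a$ has the ordering if and only if $1\le a\le a_*$. For scales (with a common location and baseline support $[0,\infty)$), the ordering forces the hazard rate to satisfy $xr(x)<67$ for all $x$, and $67$ cannot be replaced by $45$.

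## 1. Introduction

Write $X_{1:n}\le\cdots\le X_{n:n}$ for the order statistics of $X_1,\dots,X_n$. The second of them is the lifetime of a fail-safe system, which survives the loss of one component (Barlow and Proschan, 1996). It is also the price paid in a second-price reverse auction. A basic question is how it responds when the parameters of the sample become more heterogeneous.

For exponential samples, Pledger and Proschan (1971) showed that majorization of the rates orders every order statistic in the usual stochastic order. Boland et al. (1994) found that, for maxima, this can be strengthened to the hazard rate order with two components but not with three. Păltănea (2008), Zhao et al. (2009) and Balakrishnan et al. (2015) obtained exact conditions for comparing the second-order statistics of a heterogeneous and a homogeneous exponential sample. Cai et al. (2017) and Barmalzan et al. (2022, 2023) established hazard rate comparisons for multiple-outlier samples. Niu (2022) treated heterogeneous tilt parameters in the modified proportional hazard rates model. Torrado (2026) compared general coherent systems in the usual stochastic order.

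The closest work is that of Das and Kayal (2021), who allowed arbitrary vectors of locations or scales. Their hazard rate theorems restrict the odds function $g=F/\bar F$ of the baseline.

- Their Theorem 3.7, on locations, requires among other things that $g''$ be decreasing. This gives $g(x)=O(x^2)$, so the tail is at least as heavy as $x^{-2}$. Their example is the Pareto distribution with index $1<a<2$.
- Their Theorem 3.9, on scales, requires among other things that $g$ be concave and $xg'(x)$ convex. For a baseline with support $[0,\infty)$, we then have $0\le xg'(x)\le g(x)\to0$ as $x\to0$, so $g'$ is also increasing. Only the Lomax distribution of index one remains.

It is natural to ask whether these heavy tails come from the method of proof or from the problem. We are not aware of an earlier answer.

### 1.1 The model, the results and plan of the paper

An exponentiated location-scale variable has distribution function $[F_b((t-\lambda)/\theta)]^\alpha$. All components here are independent and share the shape $\alpha$, so we put $F=F_b^\alpha$. Throughout, $F$ is continuous with support $[x_0,\infty)$, where $x_0\ge0$, and its density $f$ is positive and twice continuously differentiable on $(x_0,\infty)$. We write
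$$\bar F=1-F,\qquad r=f/\bar F,\qquad G=1/\bar F,\qquad H=\log G.$$
The words increasing and decreasing are meant in the weak sense.

We show that for $n\ge3$ the tail restrictions can be relaxed a great deal, but cannot be removed. For locations, no admissible tail lies strictly between $x^{-a_*}$ and the exponential tails (Theorem 3.1). The Pareto range $1<a<2$ extends to exactly $1\le a\le a_*$ (Theorem 3.2). For scales, even exponential tails are excluded, and $xr(x)$ obeys a universal bound (Theorem 3.3).

Section 2 defines the two ordering properties and the constant $a_*$. Section 3 contains the main results, Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Stochastic orders and majorization

We write $X\ge_{hr}Y$ if $\bar F_X/\bar F_Y$ is increasing, that is, if the hazard rates satisfy $r_X\le r_Y$ (Shaked and Shanthikumar, 2007). We write $\boldsymbol x\succeq^m\boldsymbol y$ if $\sum_{i\le l}x_{i:n}\le\sum_{i\le l}y_{i:n}$ for all $l$, with equality at $l=n$. A function that preserves this order is Schur-convex, and one that reverses it is Schur-concave.

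**Lemma 2.1** (Marshall et al., 2011, Theorem 3.A.4). *Let $J$ be an open interval. A symmetric, continuously differentiable function $h$ on $J^n$ is Schur-convex if and only if $\partial_jh\ge\partial_ih$ whenever $x_j>x_i$.*

Note also that for a Schur-convex $h$, the map $\varepsilon\mapsto h(x+\varepsilon,x-\varepsilon,x_3,\dots,x_n)$ has a minimum at $0$.

### 2.2 Two ordering properties

**Definition 2.1.** The distribution $F$ has

- property $\mathcal L_n$ if any two samples with a common scale $\theta$ and positive locations $\boldsymbol\lambda\succeq^m\boldsymbol\mu$ satisfy
$$r_{X_{2:n}}(t)\ge r_{Y_{2:n}}(t)\quad\text{for all }t>\max_i\lambda_i+\theta x_0;$$
- property $\mathcal S_n$, defined when $x_0=0$, if any two samples with a common location and scales $1/\boldsymbol\theta\succeq^m1/\boldsymbol\delta$ satisfy $X_{2:n}\ge_{hr}Y_{2:n}$.

**Remark 2.1.** The restrictions on $t$ and on $x_0$ are unavoidable for $n\ge3$. Consider $(1,n+1,\dots,n+1)\succeq^m(n,\dots,n)$. Used as locations, these vectors give $X_{2:n}$ a larger left endpoint than $Y_{2:n}$. Hence the location comparison never holds at all times. Theorem 3.7 of Das and Kayal must be read on the range where all components are at risk, which is where their formula for the hazard rate is valid. Used as reciprocal scales with $x_0>0$, the same vectors give $X_{2:n}$ a smaller left endpoint, which rules out $X_{2:n}\ge_{hr}Y_{2:n}$.

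For $\boldsymbol x\in(x_0,\infty)^n$, set $D=\sum_iG(x_i)-(n-1)$ and
$$\Phi_n(\boldsymbol x)=\sum_ir(x_i)-\frac1D\sum_iG'(x_i),\qquad \Psi_n(\boldsymbol x)=\sum_ix_ir(x_i)-\frac1D\sum_ix_iG'(x_i).$$
These are the hazard rate expressions of Das and Kayal, written in terms of $G=1+g$.

**Lemma 2.2.** *Property $\mathcal L_n$ holds if and only if $\Phi_n$ is Schur-convex on $(x_0,\infty)^n$. Property $\mathcal S_n$ holds if and only if $\Psi_n$ is Schur-concave on $(0,\infty)^n$.*

*Proof.* With $x_i=(t-\lambda_i)/\theta_i>x_0$, we have $P(X_{2:n}>t)=D/\prod_iG(x_i)$. The hazard rate is therefore $\Phi_n(\boldsymbol x)/\theta$ for a common scale $\theta$, and $\Psi_n(\boldsymbol x)/(t-\lambda)$ for a common location $\lambda$. Applying one affine map to all coordinates preserves majorization. Finally, every pair of vectors ordered by majorization arises from suitable parameters and a suitable $t$. ∎

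### 2.3 The critical index

For $a\ge1$ and $\tau\ge1$, let
$$P(a,\tau)=2(\tau+2)(\tau+a+1)-a(a-1)\left(\tau-\tau^{1-1/a}\right),$$
and define
$$a_*=\sup\{a\ge1:\ P(a,\tau)\ge0\text{ for all }\tau\ge1\}.$$

**Lemma 2.3.** *We have $59<a_*<60$. For $a\ge1$, the inequality $P(a,\cdot)\ge0$ holds on $[1,\infty)$ if and only if $a\le a_*$. Moreover, $P(a_*,\tau_*)=0$ for some $\tau_*\in(1,1800)$.*

*Proof.* For $0<\beta\le1$,
$$\frac{\beta P(1/\beta,\tau)}{\tau+2}=2\beta(1+\tau)+\left[2-\frac{\tau}{\tau+2}(1-\beta)\int_0^{\log\tau}e^{-\beta s}\,ds\right].\tag{2.1}$$
The bracket is increasing in $\beta$. Hence the set defining $a_*$ is an interval, and it is closed by continuity. Since $2^{-1/12}<0.944$,
$$P(60,32)=6324-113280\,(1-2^{-1/12})<0.$$
Thus $a_*<60$. Next, the function
$$p(\tau)=P(59,\tau)/\tau=2\tau+124+240/\tau-3422\,(1-\tau^{-1/59})$$
is convex. From $0.94345<31^{-1/59}<0.94346$ we get $p(31)>0.2$ and $-0.02<p'(31)<0<p'(32)$. So $p>0$ everywhere.

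Finally, for $a\le60$ we have $P(a,\tau)>0$ when $\tau=1$ or $\tau\ge1800$. Compactness now gives $\tau_*$, and it follows that $a_*>59$. ∎

Numerically, $a_*\approx59.2$.

## 3. Main results

### 3.1 Heterogeneous location parameters

The first theorem shows that property $\mathcal L_n$ leaves only two kinds of tail.

**Theorem 3.1.** *Suppose that $F$ has property $\mathcal L_n$ for some $n\ge3$. Then $r$ is decreasing and convex. Let $\rho=\lim_{x\to\infty}r(x)$.*

*(i) If $\rho>0$, there are $C,\delta>0$ such that $\bar F(x)=Ce^{-\rho x}\left(1+O(e^{-\delta x})\right)$ as $x\to\infty$.*

*(ii) If $\rho=0$, there are $C,c>0$ such that, for all large $x$,*
$$r(x)\le C\,\bar F(x)^{1/a_*}\qquad\text{and}\qquad \bar F(x)\ge c\,x^{-a_*}.$$

*Proof.* We use $H\in(0,\infty)$ as the independent variable, and a dot denotes $d/dH$. Let $\beta=(1/r)'$, the function in the von Mises condition of extreme value theory (de Haan and Ferreira, 2006). Then
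$$r'=-\beta r^2,\qquad r''=(2\beta^2-\dot\beta)r^3,\qquad G''=(1-\beta)r^2G,$$
$$\frac{d\log r}{dH}=-\beta,\qquad \frac{d\log G'}{dH}=1-\beta.$$

Take $x_1=x_2=x$ and put $B=\sum_iG'(x_i)$. The second derivative of $\Phi_n(x+\varepsilon,x-\varepsilon,x_3,\dots,x_n)$ at $\varepsilon=0$ is nonnegative, so
$$r''(x)-\frac{G'''(x)}D+\frac{B\,G''(x)}{D^2}\ge0.\tag{3.1}$$
Substitute $G'''=r''G+2r'G'+rG''$ and multiply by $D/(r^3G)$. This gives
$$(2\beta^2-\dot\beta)\left(\frac DG-1\right)+2\beta+(1-\beta)\left(\frac B{rD}-1\right)\ge0,\tag{3.2}$$
where $r$, $G$ and $\beta$ are evaluated at $x$. We apply this with three choices of $x_3$.

*Step 1: $r$ is convex.* Let $x_3\to\infty$ along a sequence on which $f=G'/G^2$ tends to $0$. Then $D\to\infty$ and $B/D^2\to0$. So (3.1) gives $r''\ge0$, that is,
$$\dot\beta\le2\beta^2.\tag{3.3}$$

*Step 2: $r$ is decreasing.* Otherwise, by convexity, $r\to\infty$ and $\beta<0$ for large $x$. By (3.3), $d(1/|\beta|)/dH\le2$, so $e^{-H}=o(|\beta|)$. Fix $x_3,\dots,x_n$ and let $x\to\infty$. Then
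$$D/G=2+O(e^{-H}),\qquad B/(rD)=1+O(e^{-H}).$$
Hence (3.2) yields $2\beta^2-\dot\beta\ge|\beta|$, or $r''\ge rr'$, for large $x$. Integrating gives $r'\ge r^2/4$ eventually. Then $(1/r)'\le-1/4$ on a half-line, which is impossible. Thus $\beta\ge0$.

*Step 3: an inequality involving later values of $\beta$.* Put $\beta_*=1/a_*$, $\tau=\tau_*$ and $\sigma=\log\tau$. By Lemma 2.3, $0<\sigma<7.5$ and $4\beta_*\sigma<1$. Fix $x_4,\dots,x_n$, choose $x_3$ with $H(x_3)=H(x)+\sigma$, and let
$$I(H)=\int_H^{H+\sigma}\beta(s)\,ds\ge0,\qquad \omega=\frac1G+\frac1{G'}.$$
There are constants $d\ge-2$ and $b\ge0$ such that
$$\frac DG=2+\tau+\frac dG,\qquad \frac B{rD}=\frac{2+\tau e^{-I}+b/G'}{2+\tau+d/G}.$$
Divide (3.2) by $D/G-1$. All the denominators are at least $\tau-1>0$. So, uniformly in $0\le\beta\le1$ and $I\ge0$, deleting the terms $d/G$ and $b/G'$ causes an error of at most $C_0\omega$, for some constant $C_0>0$. Therefore
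$$\dot\beta\le\Lambda(\beta,I)+C_0\,\omega\qquad\text{whenever }\beta\le1,\tag{3.4}$$
where
$$\Lambda(\beta,I)=2\beta^2+\frac1{1+\tau}\left[2\beta-\frac{\tau}{\tau+2}(1-\beta)(1-e^{-I})\right].$$
For $0\le\beta\le1$, the function $\Lambda$ is decreasing in $I\ge0$, with Lipschitz constant at most $1/(1+\tau)$. Also, $(1+\tau)\Lambda(\beta,\beta\sigma)/\beta$ equals the expression (2.1). That expression vanishes at $\beta_*$ and its bracket is increasing, so
$$\Lambda(\beta,\beta\sigma)\le-2\beta(\beta_*-\beta),\qquad0<\beta\le\beta_*.\tag{3.5}$$

*Step 4: below the critical level, $\beta$ decays exponentially.* Suppose that, for some $H_0$ and some $0<\eta\le\beta_*/4$,
$$\beta(H_0)\le\beta_*-2\eta\qquad\text{and}\qquad C_0\,\omega(H_0)\le\eta\beta_*/2.\tag{3.6}$$
We claim that $\beta(H)=O(e^{-\eta H})$. Define
$$\ell(H)=(\beta_*-2\eta)e^{-\eta(H-H_0)},\qquad T=\{H\ge H_0:\beta(H)\le\ell(H)\}.$$
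The set $T$ is closed and contains $H_0$. By (3.3),
$$\beta(H+s)\le\frac{\ell(H)}{1-2s\,\ell(H)}\le2\ell(H)\qquad(H\in T,\ 0\le s\le\sigma).\tag{3.7}$$

Call $H_1\in T$ an exit point if $T\cap(H_1,H_1+\sigma]$ is empty. If there is no exit point, every $H\ge H_0$ lies at most $\sigma$ to the right of a point of $T$, and (3.7) proves the claim.

Assume that exit points exist. They are more than $\sigma$ apart, so there is a first one, $H_1$. Write $\ell_1=\ell(H_1)$. By (3.7), $\beta\le2\beta_*<1/2$ on $[H_0,H_1]$. On this interval $\log G$ and $\log G'$ therefore have slope at least $1/2$, which exceeds $\eta$. It follows that
$$C_0\,\omega(H_1)\le\tfrac12\eta\beta_*e^{-\eta(H_1-H_0)}\le\eta\ell_1.$$
Since $\beta>\ell$ on $(H_1,H_1+\sigma]$, we have
$$\beta(H_1)=\ell_1,\qquad\dot\beta(H_1)\ge-\eta\ell_1,\qquad I(H_1)\ge\ell_1\sigma-\tfrac12\eta\ell_1\sigma^2\ge0.$$
Using $\sigma^2/2\le1+\tau$, (3.4) and (3.5), we obtain
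$$-\eta\ell_1\le\Lambda(\ell_1,\ell_1\sigma)+2\eta\ell_1\le-4\eta\ell_1+2\eta\ell_1.$$
This contradiction proves the claim.

*Step 5: the case $\rho>0$.* Here $\int^\infty\beta\,dH<\infty$, so $\liminf\beta=0$. Also $\omega\to0$, because $G'\ge\rho G$. Thus (3.6) holds for some $H_0$ with $\eta=\beta_*/4$. By Step 4,
$$\log(r/\rho)=\int_H^\infty\beta(s)\,ds=O(e^{-\eta H}).$$
Since $H(x)\ge\rho(x-x_0)$, we get $r(x)=\rho+O(e^{-\eta\rho x})$. Integration gives (i).

*Step 6: the case $\rho=0$.* Now $\int^\infty\beta\,dH=\infty$, so (3.6) never holds. Put $C_1=4C_0/\beta_*$. Taking $\eta=C_1\omega(H)/2$ shows that
$$\beta(H)>\beta_*-C_1\omega(H)\qquad\text{whenever }C_1\omega(H)\le\beta_*/2.$$
Let $U=\log G'-(1-\beta_*)H$, so that $\dot U=\beta_*-\beta$. Wherever $U\ge0$, we have $\omega\le2e^{-(1-\beta_*)H}$. Hence, for large $H$,
$$U\ge0\quad\Longrightarrow\quad\dot U\le2C_1e^{-(1-\beta_*)H}.$$
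The right side is integrable, so $U$ is bounded above as $H\to\infty$. This means $G'\le CG^{1-\beta_*}$, which is the first inequality in (ii). It also shows that $(G^{\beta_*})'$ is bounded for large $x$, which gives the second. ∎

Since $\bar F\sim\alpha\bar F_b$, no choice of the shape parameter escapes the dichotomy. In case (ii), the moment of order $a_*$ is infinite.

**Corollary 3.1.** *Let $n\ge3$ and $\alpha>0$. If $F_b$ has a finite moment of order $a_*$ and $F_b^\alpha$ has property $\mathcal L_n$, then $\bar F_b(x)\sim Ce^{-\rho x}$ for some $C,\rho>0$. In particular, $\mathcal L_n$ fails for lognormal and Gompertz baselines, and for Weibull and gamma baselines with shape different from one.*

**Example 3.1.** Case (i) occurs. For $\bar F(x)=e^{-x}$, we have $\Phi_n=(n-1)(1-1/D)$, and $D=\sum_ie^{x_i}-(n-1)$ is Schur-convex.

The proof of Theorem 3.1 used Schur-convexity only where two coordinates coincide. The next theorem shows that this lost nothing in the exponent.

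**Theorem 3.2.** *Let $\bar F(x)=x^{-a}$ for $x\ge1$, where $a>0$, and let $n\ge3$. Then $F$ has property $\mathcal L_n$ if and only if $1\le a\le a_*$.*

*Proof.* Here $D=\sum_ix_i^a-(n-1)$. With $E=\sum_ix_i^{a-1}$, we have $\Phi_n=a\left(\sum_ix_i^{-1}-E/D\right)$. Differentiation gives
$$\partial_j\Phi_n-\partial_i\Phi_n=a\int_{x_i}^{x_j}Q(u)\,\frac{du}{u^3},\tag{3.8}$$
where $D$ and $E$ are held fixed in the integral and
$$Q(u)=2-(a-1)(a-2)\frac{u^a}D+a(a-1)\frac{Eu^{a+1}}{D^2}.\tag{3.9}$$

*Necessity.* By Lemma 2.1 and continuity, $Q(x)\ge0$ whenever $x_1=x_2=x$. If $a<1$, fix the other coordinates and let $x\to\infty$. Then $D\sim2x^a$ and $E$ has a positive limit, so $Q(x)\to-\infty$.

If $a>a_*$, choose $\tau$ with $P(a,\tau)<0$. Take $x_3=\tau^{1/a}x$, fix the remaining coordinates, and let $x\to\infty$. Then $Q(x)\to P(a,\tau)/(\tau+2)^2<0$, by the identity
$$P(a,\tau)=2(\tau+2)^2-(a-1)(a-2)(\tau+2)+a(a-1)\left(2+\tau^{1-1/a}\right).\tag{3.10}$$

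*Sufficiency.* For $1\le a\le2$, we have $Q>0$. Let $2<a\le a_*$. By symmetry, it is enough to treat the pair $x_1<x_2$. Put
$$m=E/D,\qquad v_i=mx_i,\qquad N=m^aD,\qquad\kappa(v)=v^a(a-2-av).$$
Then $Q(u)=2-(a-1)\kappa(mu)/N$, and
$$\sum_iv_i^{a-1}=N<\sum_iv_i^a.\tag{3.11}$$
Let $\langle\cdot\rangle$ denote the average over $[v_1,v_2]$ with weight $v^{-3}$. By (3.8), we must prove
$$(a-1)\langle\kappa\rangle\le2N.\tag{3.12}$$

An antiderivative of $\kappa(v)v^{-3}$ is $v^{a-2}\left(1-\frac{a}{a-1}v\right)$. It is nonnegative up to $v=(a-1)/a$ and decreasing from there on. So if $v_2\ge(a-1)/a$, then $\langle\kappa\rangle\le0$ and (3.12) holds. From now on, assume $v_2<(a-1)/a$.

*(a) A lower bound for $N$.* Let $s(v)=v^{a-1}-v^a$, which is positive on $(0,1)$, and let $s_0=s(v_1)+s(v_2)$. Let $\zeta:[0,\infty)\to[1,\infty)$ be the inverse of $Z\mapsto Z-Z^{1-1/a}$. It is increasing and concave, with $0<\zeta'\le a$.

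Put $Z=N-v_1^a-v_2^a$. By (3.11),
$$0<s_0+\sum_{i\ge3}v_i^{a-1}=Z<\sum_{i\ge3}v_i^a.$$
The power $1-1/a$ is subadditive, so $Z^{1-1/a}\le\sum_{i\ge3}v_i^{a-1}=Z-s_0$. This forces $Z>1$, and therefore
$$N\ge v_1^a+v_2^a+\zeta(s_0).\tag{3.13}$$

*(b) The case of two equal coordinates.* For $0<v<1$, define
$$M(v)=2v^a+\zeta(2s(v)),\qquad\tau=\zeta(2s(v))/v^a>1.$$
By the definition of $\zeta$,
$$M(v)=v^a(2+\tau)=v^{a-1}\left(2+\tau^{1-1/a}\right).$$
Thus $v=(2+\tau^{1-1/a})/(2+\tau)$. Now (3.10) and Lemma 2.3 give
$$2M(v)-(a-1)\kappa(v)=\frac{v^aP(a,\tau)}{\tau+2}\ge0.\tag{3.14}$$

*(c) Averaging.* Let $c=\zeta'(s_0)\in(0,a]$ and
$$\chi(v)=v^a+c\,s(v)=\left(1-\frac ca\right)v^a+\frac ca\left(av^{a-1}-(a-1)v^a\right).$$
Regard these as functions of $w=v^{-2}$. Then $v^a=w^{-a/2}$ is convex, and
$$\frac{d^2}{dw^2}\left(av^{a-1}-(a-1)v^a\right)=\frac{a(a-1)}4\,v^{a+3}\bigl(a+1-(a+2)v\bigr).$$
This is positive on $[v_1,v_2]$, because $(a-1)/a<(a+1)/(a+2)$. So $\chi$ is convex in $w$. The average $\langle\cdot\rangle$ is uniform in $w$, and the Hermite–Hadamard inequality yields
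$$2\langle\chi\rangle\le\chi(v_1)+\chi(v_2)=v_1^a+v_2^a+cs_0.$$
By concavity, $\zeta(2s(v))\le\zeta(s_0)+c\,(2s(v)-s_0)$. Combining these two bounds with (3.13), we get
$$\langle M\rangle\le\zeta(s_0)-cs_0+2\langle\chi\rangle\le\zeta(s_0)+v_1^a+v_2^a\le N.$$
Averaging (3.14) now proves (3.12). ∎

**Counterexample 3.1.** Take the Pareto distribution with $a=60$, $n=3$ and $\theta=1$. Since $P(60,32)<0$, for large $x$ and then small $\varepsilon>0$,
$$\Phi_3(x+\varepsilon,\,x-\varepsilon,\,2^{1/12}x)<\Phi_3(x,\,x,\,2^{1/12}x).$$
Here separating two equal locations lowers the hazard rate of the system. For $a=59$, this never happens at a time when all components are at risk.

### 3.2 Heterogeneous scale parameters

For scales, the restriction holds at every point, and there is no exponential alternative.

**Theorem 3.3.** *Let $x_0=0$, and suppose that $F$ has property $\mathcal S_n$ for some $n\ge3$. Then $xr(x)$ is increasing and concave, and*
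$$xr(x)<67\qquad\text{for all }x>0.$$
*Consequently, $\bar F(cx)\ge c^{-67}\bar F(x)$ for all $x>0$ and $c\ge1$.*

*Proof.* Let $A(x)=xr(x)$. Since $\int_0^1A(x)\,dx/x<\infty$, we have $A\to0$ along some sequence tending to $0$. Sending $x_4,\dots,x_n$ to $0$ along it shows that $\Psi_3$ is Schur-concave.

Work at the point $(x,x,z)$, where $D=2G(x)+G(z)-2$, and put $B=2A(x)G(x)+A(z)G(z)$. As in (3.1),
$$A''-\frac{(AG)''}D+\frac{B\,G''}{D^2}\le0\qquad\text{at }x.\tag{3.15}$$
Let $z\to\infty$ along a sequence with $zf(z)\to0$. Then $D\to\infty$ and $B/D^2\to0$, so $A''\le0$. Being positive and concave on $(0,\infty)$, the function $A$ is increasing, and therefore $A(0+)=0$.

Use $H$ as the variable again. Set
$$\gamma=\dot A=\frac{xA'}A\in[0,1],\qquad W=\frac d{dH}\bigl[A(1-\gamma)\bigr].$$
Direct calculation gives
$$xG'=AG,\qquad x^2G''=AG(A-1+\gamma),\qquad x^2A''=-AW.$$
In particular, $W\ge0$. Multiplying (3.15) by $x^2D/(AG)$, we obtain
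$$W\left(\frac DG-1\right)+2A\gamma\ge(A-1+\gamma)\left(\frac BD-A\right).$$

Choose $z$ with $G(z)=32\,G(x)$, and put $\sigma=\log32$. Then $D\le34G$ and
$$B-AD=32\,G\,\bigl(A(z)-A(x)\bigr)+2A.$$
With $y_+=\max(y,0)$, it follows that for every $H>0$,
$$33\,W(H)+2A(H)\gamma(H)\ge\frac{16}{17}\,\bigl(A(H)-1\bigr)_+\int_0^\sigma\gamma(H+s)\,ds.\tag{3.16}$$
When $A(H)<1$, this holds simply because the left side is nonnegative.

If the bound fails, then $A(T)=67$ for some $T$. Integrate (3.16) over $0<H<T$. The left side is at most $33\cdot67+67^2=6700$.

For the right side, $0\le\gamma\le1$ gives $A(H)\le H$ and $A(H-s)\ge A(H)-s$. Hence, for $0\le s\le\sigma$,
$$\int_0^T(A(H)-1)_+\,\gamma(H+s)\,dH\ge\int_s^T(A(H)-s-1)_+\,\gamma(H)\,dH=\frac{(66-s)^2}2.$$
By Jensen's inequality, the integrated right side is at least
$$\frac{8\sigma}{17}\left(66-\frac\sigma2\right)^2>1.63\times64.26^2>6730.$$
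This is a contradiction. The last assertion follows by integrating $r(u)<67/u$ over $[x,cx]$. ∎

**Corollary 3.2.** *Let $n\ge3$, $\alpha>0$ and $x_0=0$. If $F_b$ has a finite moment of order $67$, then $F_b^\alpha$ does not have property $\mathcal S_n$. This covers all Weibull, gamma and lognormal baselines, including the exponential.*

The following example shows that the constant $67$ is within a factor $1.5$ of the best one.

**Example 3.2.** Let $\bar F(x)=(1+x)^{-a}$ for $x\ge0$, so that $\sup_xxr(x)=a$. For each $n\ge3$, property $\mathcal S_n$ holds if and only if $a\le a_L$, where $a_L>2$ is the root of
$$(a-1)\left(\frac{a-2}{a+1}\right)^{a+1}=2.\tag{3.17}$$
The left side is strictly increasing for $a>2$. It is below $1.98$ at $a=45$ and above $2.02$ at $a=46$, so $45<a_L<46$.

To prove the assertion, put
$$y_i=1+x_i,\qquad D=\sum_iy_i^a-(n-1),\qquad E=\sum_iy_i^{a-1}-(n-1).$$
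Then $\Psi_n=a(n-1)-a\left(\sum_iy_i^{-1}-E/D\right)$. As in (3.8), it suffices that $Q(u)\ge0$ for $1<u\le\max_iy_i$, with $Q$ given by (3.9).

If $a\le1$, then $u^a\le D$ and $E\le\min_iy_i^{a-1}\le u^{a-1}$. So $Q(u)\ge2-(1-a)(2-a)-a(1-a)=2a>0$.

If $a>1$, subadditivity of $w\mapsto(1+w)^{1-1/a}-1$ gives $E\ge D^{1-1/a}$. Hence
$$Q(u)\ge2-(a-1)\kappa(uD^{-1/a}),\qquad\kappa(v)=v^a(a-2-av).$$
For $a\le2$, we have $\kappa\le0$. For $a>2$, the maximum of $\kappa$ is $((a-2)/(a+1))^{a+1}$, attained at $v=(a-2)/(a+1)$. This proves sufficiency.

For necessity, let $a>2$, take $y_3=(a+1)/(a-2)$, and let all the other coordinates be equal and decrease to $1$. Then $Q(y_1)$ tends to $2$ minus the left side of (3.17). Schur-concavity requires this limit to be nonnegative.

### 3.3 Other order statistics

The necessary conditions pass to all the intermediate order statistics.

**Corollary 3.3.** *Let $2\le k\le n-1$. Theorems 3.1 and 3.3 remain true if $X_{2:n}$ and $Y_{2:n}$ are replaced by $X_{k:n}$ and $Y_{k:n}$ in Definition 2.1.*

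*Proof.* The survival function of $X_{k:n}$ is a polynomial in $\bar F(x_1),\dots,\bar F(x_n)$. Setting $\bar F(x_n)=0$ in it gives the survival function of $X_{k-1:n-1}$. Let $x_n\to\infty$ along a sequence with $x_nf(x_n)\to0$. In both models, the hazard rate of $X_{k:n}$ then tends to that of $X_{k-1:n-1}$. Schur-convexity and Schur-concavity in the other variables survive the limit. After $k-2$ steps we reach $\mathcal L_{n-k+2}$ or $\mathcal S_{n-k+2}$, and $n-k+2\ge3$. ∎

**Remark 3.1.** Series systems obey no such restriction. For $k=1$, convexity of $r$ suffices for locations, and concavity of $xr(x)$ suffices for scales. Both hold for every Weibull distribution with shape below one. The tail restrictions appear as soon as the system tolerates one failure.

## 4. Applications

- **Hazard rate bounds.** Consider a fail-safe system with independent Pareto components of index $1\le a\le a_*$, common scale $\theta$ and mean location $\bar\lambda$. Theorem 3.2 gives, for $t>\max_i\lambda_i+\theta$,
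$$r_{X_{2:n}}(t)\ge\frac{n(n-1)a}{\theta w}\cdot\frac{w^a-1}{nw^a-n+1},\qquad w=\frac{t-\bar\lambda}\theta.$$
The comparison with a homogeneous system in Das and Kayal (2021) was given for $1<a<2$, where the components have infinite variance.

- **Reverse auctions.** Suppose that the bids are independent, follow the same Pareto model, and satisfy $\boldsymbol\lambda\succeq^m\boldsymbol\mu$. Given that the price exceeds a level $t_0>\max_i\lambda_i+\theta$, it is stochastically smaller under $\boldsymbol\lambda$ than under $\boldsymbol\mu$. For lognormal bids, Corollary 3.1 shows that no such rule holds for all location vectors and all levels.

- **Choice of a model.** For the baselines excluded by Corollaries 3.1 and 3.2, majorization alone cannot order the hazard rates. A comparison must also restrict the parameter vectors, as the homogeneous and multiple-outlier results cited in Section 1 do.

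## 5. Conclusion

We have found tail barriers for majorization-based hazard rate comparisons of the second-order statistics from $n\ge3$ independent observations. For locations, the tail must be asymptotically exponential or at least as heavy as $x^{-a_*}$, and the Pareto distribution attains this exponent. For scales, the supremum of $xr(x)$ over all admissible baselines is finite and lies in $[a_L,67]$. We have not determined its exact value. Theorems 3.1 and 3.3 give necessary conditions only, and they do not treat baselines with bounded support or dependent observations.

## References

Balakrishnan, N., Haidari, A. and Barmalzan, G. (2015). Improved ordering results for fail-safe systems with exponential components. *Communications in Statistics – Theory and Methods* 44, 2010–2023.

Barlow, R. E. and Proschan, F. (1996). *Mathematical Theory of Reliability*. SIAM.

Barmalzan, G., Akrami, A., Hosseinzadeh, A. A. and Balakrishnan, N. (2023). Orderings of fail-safe systems with components having Marshall–Olkin–Harris lifetime distributions. *Communications in Statistics – Theory and Methods* 52, 7022–7040.

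Barmalzan, G., Kosari, S., Hosseinzadeh, A. A. and Balakrishnan, N. (2022). Ordering fail-safe systems having dependent components with Archimedean copula and exponentiated location-scale distributions. *Statistics* 56, 631–661.

Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Applications of the hazard rate ordering in reliability and order statistics. *Journal of Applied Probability* 31, 180–192.

Cai, X., Zhang, Y. and Zhao, P. (2017). Hazard rate ordering of the second-order statistics from multiple-outlier PHR samples. *Statistics* 51, 615–626.

Das, S. and Kayal, S. (2021). On comparison of the second-order statistics from independent and interdependent exponentiated location-scale distributed random variables. arXiv:2104.08525.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd edition. Springer.

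Niu, J. (2022). Stochastic comparisons of second-order statistics from dependent and heterogenous modified proportional hazard rate observations. arXiv:2201.01596.

Păltănea, E. (2008). On the comparison in hazard rate ordering of fail-safe systems. *Journal of Statistical Planning and Inference* 138, 1993–1997.

Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In J. S. Rustagi (ed.), *Optimizing Methods in Statistics*, 89–113. Academic Press.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.

Zhao, P., Li, X. and Balakrishnan, N. (2009). Likelihood ratio order of the second order statistic from independent heterogeneous exponential random variables. *Journal of Multivariate Analysis* 100, 952–962.
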